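# The least order of a spillover-free boundary controller for distributed port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of states that a linear time-invariant controller needs to damp a frequency band, without destabilizing the other modes, is studied for port-Hamiltonian systems on 1D spatial domains. The system has lossless separated boundary conditions, is actuated at one end and is measured away from that end. Let $\tau$ be the travel time between sensors and actuators at the largest wave speed. Placing all eigenvalues of frequency at most $\Omega$ to the left of the open-loop spectrum, by any fixed margin, is shown to require at least $\tau\Omega/\pi-O(\sqrt\Omega)$ states, whatever the gain and structure of the controller. A matching construction shows that the least order is asymptotic to $\tau\Omega/\pi$ for damped strings and transmission lines whose two power variables are measured at one point. The same law is proved for a viscously damped Timoshenko cantilever measured at its root, when the shear wave is slower than the bending wave by a factor of at most two.

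## 1. Introduction

Strings, beams and transmission lines are governed by partial differential equations, whereas their controllers have finitely many states. The practical objective is therefore to damp the modes in a band of frequencies and to keep the others stable. The loss of the second property is known as spillover (Balas, 1978; Bontsema and Curtain, 1988).

Port-Hamiltonian systems (PHS) give a common description of these plants (Le Gorrec et al., 2005; Jacob and Zwart, 2012). With collocated sensors and actuators, a static damper can yield exponential decay (Villegas et al., 2009). For this configuration Toledo et al. (2020) design a strictly positive real observer-based controller on a discretized model, so that passivity excludes spillover. Diaz Alastuey et al. (2026) apply the method to plates. It does not apply when sensors and actuators are separated.

Two routes remain in that case. Late lumping gives infinite-dimensional observers (Guo and Xu, 2007; Fkirine and Paunonen, 2026) or delayed feedbacks (Yang and Mote, 1992), which must then be approximated. Early lumping gives finite-dimensional controllers directly. Their existence is understood when the unstable part of the plant is finite-dimensional (Jacobson and Nett, 1988; Xia et al., 2023), and low-order designs are available (Bajodek et al., 2023). Hankel operators measure the order needed to approximate a given delay system (Glover et al., 1990). These results do not give the least order among all controllers that meet a closed-loop specification.

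The main result of this paper determines how this order grows with the bandwidth $\Omega$. Consider a PHS with lossless separated boundary conditions, actuated at one end and measured at travel time $\tau>0$ from it. If the required decay rate exceeds the open-loop decay rates by a fixed margin, every linear time-invariant controller needs at least $\tau\Omega/\pi-O(\sqrt\Omega)$ states. A construction with linear growth is given when the wave speeds are distinct, the waves travelling towards the actuators are damped, and all power variables are measured at one point. It attains the constant $\tau/\pi$ for strings, and a refinement attains it for a class of Timoshenko beams. In these cases the leading term depends neither on the required rate nor on the natural damping. It equals the number of Nyquist samples in transit between sensor and actuator.

The lower bound rests on an identity between two Blaschke products, in the spirit of the Hermite–Biehler theory (de Branges, 1968), followed by a dimension count as in Landau (1967). The construction combines the delayed feedback of Yang and Mote (1992) with frequency-sampling filters (Rabiner and Gold, 1975).

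Section 2 introduces the systems under study. Section 3 proves the bounds. Section 4 treats the Timoshenko beam, and Section 5 concludes.

## 2. Background on port-Hamiltonian systems

### 2.1. Some notation

The open right half-plane is $\mathbb C_+$. A *strip* is a set on which $\operatorname{Re}s$ is bounded. A function is of *bounded type* if it is a quotient of two bounded analytic functions on $\mathbb C_+$. The Laplace transform $f\mapsto\hat f$ identifies $L^2(0,\infty)$ with the Hardy space $H^2$ of $\mathbb C_+$, and $L^2(0,\tau)$ is viewed as a subspace. Zeros and eigenvalues are listed with multiplicity. The positive constants $c$ and $C$ may depend on the plant and on the required decay rate, but not on the bandwidth or the controller.

### 2.2. Boundary controlled port-Hamiltonian systems

We consider, for $\zeta\in[a,b]$ and $z(\zeta,t)\in\mathbb R^n$,

$$
\begin{aligned}
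&\partial_t z=P_1\partial_\zeta e+(P_0-G_0(\zeta))e,\qquad e=\mathcal L(\zeta)z,\\
&W_ae(a,t)=0,\qquad W_be(b,t)=u(t),\qquad y(t)=\mathcal Ce(\cdot,t).
\end{aligned}\tag{1}
$$

Here $P_1=P_1^T$ is invertible, $P_0=-P_0^T$, $\mathcal L=\mathcal L^T>0$ is continuously differentiable, and $G_0=G_0^T\ge0$ is continuous. All data are real.

**Assumption 1.** We have $n=2m$. The matrices $W_a,W_b\in\mathbb R^{m\times n}$ have rank $m$, and the form $e^TP_1e$ vanishes on their kernels. For some $\zeta_0\in[a,b)$, the sensor $\mathcal C$ is a bounded linear map from $C([a,\zeta_0];\mathbb R^n)$ to $\mathbb R^p$.

Thus both ends are lossless when $u=0$, and any finite number of point or averaging sensors in $[a,\zeta_0]$ is allowed. Assumption 1 is in force throughout.

**Definition 2.** Let $v(\zeta)$ be the spectral radius of $\mathcal L(\zeta)P_1$, that is, the largest wave speed. The *travel time* is
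$$\tau=\int_{\zeta_0}^b\frac{d\zeta}{v(\zeta)}.$$

Solutions with time dependence $e^{st}$ satisfy
$$e'=P_1^{-1}(s\mathcal L^{-1}-P_0+G_0)e.\tag{2}$$
Let $\Phi(\zeta,s)$ be the $n\times m$ solution of (2) whose columns at $\zeta=a$ form a fixed real basis of $\ker W_a$. Set
$$M(s)=W_b\Phi(b,s),\qquad N(s)=\mathcal C\Phi(\cdot,s),\qquad \Delta_0=\det M,\qquad G=NM^{-1}.$$
The transfer function of (1) is $G$, and its eigenvalues are the zeros $\Lambda_0$ of the entire function $\Delta_0$. We fix $\varepsilon\ge0$ such that
$$\operatorname{Re}\lambda\ge-\varepsilon\qquad\text{for all }\lambda\in\Lambda_0.$$
By the energy balance, any $\varepsilon$ with $G_0\le\varepsilon\mathcal L^{-1}$ will do.

**Lemma 3.** *There is $x_0\ge1$ such that:*

1. *$\|\Phi(\zeta,s)\|\le Ce^{C|\operatorname{Re}s|}$ for all $\zeta$ and $s$;*
2. *$\|G(s)\|+|\Delta_0(s)|^{-1}\le Ce^{-\tau|\operatorname{Re}s|}$ for $|\operatorname{Re}s|\ge x_0$;*
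3. *at most $C$ elements of $\Lambda_0$ have their imaginary part in any given interval of length one.*

**Proof.** Let $e=\Phi\xi$, $u=M\xi$, $E=e^*\mathcal L^{-1}e$ and $F=e^*P_1e$. Since $\mathcal L^{-1}P_1^{-1}\mathcal L^{-1}$ is symmetric, (2) gives
$$|E'|\le C(1+|\operatorname{Re}s|)E,\qquad F'=2(\operatorname{Re}s)E+2e^*G_0e.$$
Moreover $|F|\le vE$ and $F(a)=0$. The bound on $E'$ proves item 1.

Choose $g\ge0$ with $G_0\le g\mathcal L^{-1}$, put $x_0=g+1$, and let $x=|\operatorname{Re}s|-g\ge1$. Then $F$ has the sign of $\operatorname{Re}s$, and $|F|'\ge2xE\ge2x|F|/v$. On intervals of length $\ell=(b-\zeta_0)/x$, the function $E$ varies by at most a constant factor. Hence
$$E(b)\le C|F(b)|,\qquad \max_{[a,\zeta_0]}E\le C|F(\zeta_0+\ell)|\le Ce^{-2\tau x}|F(b)|.$$
The distance from $e(b)$ to $\ker W_b$ is at most $C|u|$, so $|F(b)|\le C|u||e(b)|$. It follows that $|e(b)|\le C|u|$ and $|F(b)|\le C|u|^2$. Therefore $|\xi|+|N\xi|\le Ce^{-\tau x}|M\xi|$, which proves item 2.

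Item 3 follows from items 1 and 2 by Jensen's formula in the discs with centre $x_0+i\omega$ and radius $6x_0$. ∎

## 3. The finite-dimensional controller

A *controller of order $q$* is any real system
$$\dot x_c=A_cx_c+B_cy,\qquad u=-C_cx_c-D_cy,\qquad x_c\in\mathbb R^q.$$
It need not be stable, passive or observer-based. Let $K(s)=D_c+C_c(sI-A_c)^{-1}B_c$ and $\chi(s)=\det(sI-A_c)$, and let $\Lambda_c$ be the zeros of $\chi$. The closed-loop eigenvalues are the zeros $\Lambda$ of the entire function
$$\Delta=\det\begin{pmatrix}M+D_cN&C_c\\-B_cN&sI-A_c\end{pmatrix}=\chi\det(M+KN)=\chi\,\Delta_0\det(I+KG).\tag{3}$$

**Definition 4.** A controller *damps the band $\Omega$ at rate $\sigma$* if every $\lambda\in\Lambda$ satisfies $\operatorname{Re}\lambda<0$, and every $\lambda\in\Lambda$ with $|\operatorname{Im}\lambda|\le\Omega$ satisfies $\operatorname{Re}\lambda\le-\sigma$. The least order of such a controller is $q_*(\Omega,\sigma)$, with the value $\infty$ if there is none.

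**Example 5.** Take the wave equation on $[0,1]$, with $P_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $P_0=0$, $\mathcal L=I$ and $G_0=\varepsilon I$, where $\varepsilon>0$. Let $e_2(0)=0$, $u=e_1(1)$ and $y=e_1(0)$. Then $M=\cosh(s+\varepsilon)$, $N=1$ and $\tau=1$.

For $\sigma\le\varepsilon$ no control is needed. A static gain cannot do better, because the zeros of $M+K$ are then symmetric about $\operatorname{Re}s=-\varepsilon$. In contrast, the delay $K=-\frac12e^{-(s+\varepsilon)}$ removes all eigenvalues, but it is infinite-dimensional. The question is how many states are needed to obtain its effect on a finite band. We shall find that $q_*\sim\Omega/\pi$ for every $\sigma>\varepsilon$.

### 3.1. Some technical results

We use two classical facts.

**Lemma 6** (Nevanlinna factorization; de Branges, 1968, Theorems 9 and 10). *Let $f\not\equiv0$ be analytic near $\overline{\mathbb C_+}$ and of bounded type. Then $f=e^{\gamma s}\beta f_o$, where $\beta$ is the Blaschke product of the zeros of $f$ in $\mathbb C_+$, $\log|f_o|$ is the Poisson integral of $\log|f(i\omega)|$, and*
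$$\gamma=\limsup_{s\to+\infty}s^{-1}\log|f(s)|.$$
*In particular, if $|f|\le L$ on $i\mathbb R$, then $|f(s)|\le Le^{\gamma\operatorname{Re}s}$ on $\mathbb C_+$.*

For a Blaschke product $\beta$, let $\mathcal M_\beta=H^2\ominus\beta H^2$, and let $\Pi_\beta=I-\beta\beta^*$ be the orthogonal projection onto $\mathcal M_\beta$.

**Lemma 7** (see Garcia et al., 2016). *We have $\mathcal M_{\beta\tilde\beta}=\mathcal M_\beta\oplus\beta\mathcal M_{\tilde\beta}$. If $\beta$ has zeros $z_k$ and partial products $\beta_k$, the functions $\sqrt{2\operatorname{Re}z_k}\,\beta_{k-1}(s)/(s+\bar z_k)$ form an orthonormal basis of $\mathcal M_\beta$. The span of the first $k$ of them is invariant under left translations in time.*

A zero $z$ contributes $\Gamma(s,z)=\log|(s+\bar z)/(s-z)|$ to $-\log|\beta(s)|$. For $s=x+i\omega\in\mathbb C_+$, direct computation gives
$$\frac{2x\operatorname{Re}z}{|s+\bar z|^2}\le\Gamma(s,z)\le\frac{2x\operatorname{Re}z}{|s-z|^2},\qquad \int_{\mathbb R}\Gamma(s,z)\,d\omega=2\pi\min(x,\operatorname{Re}z).\tag{4}$$

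### 3.2. A lower bound on the order

Given a real number $\alpha$ and a list $X$ of complex numbers, let $X^+$ and $X^-$ be its parts in $\operatorname{Re}\lambda>\alpha$ and $\operatorname{Re}\lambda<\alpha$. Let $\beta[X]$ be the Blaschke product with zeros $|\operatorname{Re}\lambda-\alpha|+i\operatorname{Im}\lambda$, $\lambda\in X$.

The next proposition is the key step. Its constant does not depend on the controller.

**Proposition 8.** *For every controller and every $\alpha\in\mathbb R$, the products*
$$U=\beta[\Lambda^-\cup\Lambda_0^+\cup\Lambda_c^+],\qquad V=\beta[\Lambda^+\cup\Lambda_0^-\cup\Lambda_c^-]$$
*converge. After multiplication of $U$ by a unimodular constant,*
$$|U(s)-V(s)|\le2e^{-\tau\operatorname{Re}s},\qquad s\in\mathbb C_+.\tag{5}$$
*Consequently,*
$$\|\Pi_Uh\|=\|\Pi_Vh\|\qquad\text{for all }h\in L^2(0,\tau).\tag{6}$$

**Proof.** Let $D=\det(I+KG)$. Since $K$ is proper, Lemma 3 gives $D(\alpha\pm s)=1+O(e^{-\tau s})$ as $s\to+\infty$. In particular $\Delta\not\equiv0$. By (3),
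$$\Theta(s):=\frac{D(\alpha-s)}{D(\alpha+s)}=\frac{\Delta(\alpha-s)\,\Delta_0(\alpha+s)\,\chi(\alpha+s)}{\Delta(\alpha+s)\,\Delta_0(\alpha-s)\,\chi(\alpha-s)}.$$
Each of the six factors is at most a constant times $(1+|s|)^qe^{C\operatorname{Re}s}$ on $\mathbb C_+$, so Lemma 6 applies to it. The data being real, the zeros are symmetric under conjugation, and numerator and denominator have the same modulus on $i\mathbb R$. The outer factors therefore cancel up to a unimodular constant, which we absorb in $U$. Thus $\Theta=e^{\gamma s}U/V$ for some real $\gamma$.

By Lemma 6, $\limsup_{s\to+\infty}s^{-1}\log|\beta(s)|=0$ for $\beta=U$ and for $\beta=V$. Since $\Theta\to1$, this forces $\gamma=0$. Hence $U-V=V(\Theta-1)=O(e^{-\tau s})$ on the positive axis. As $|U-V|\le2$, Lemma 6 yields (5).

By (5), $U-V=e^{-\tau s}W$ with $W$ bounded and analytic. The adjoint of multiplication by $e^{-\tau s}$ is the left translation by $\tau$, which annihilates $L^2(0,\tau)$. So $U^*h=V^*h$, and (6) follows from $\|\Pi_Uh\|^2=\|h\|^2-\|U^*h\|^2$. ∎

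We now show that the modes of the plant make the left side of (6) large.

**Lemma 9.** *Let $\alpha<-\varepsilon$ and $B_0=\beta[\Lambda_0]$. There is $c_0>0$, depending only on the plant and on $\alpha$, such that $\|\Pi_{B_0}h\|\ge c_0\|h\|$ for all $h\in L^2(0,\tau)$.*

**Proof.** Let $g(s)=1/\Delta_0(\alpha+s)$. The function $\Delta_0$ is bounded on strips and has no zero in $\operatorname{Re}s<-\varepsilon$. Harnack's inequality for $\log(C/|\Delta_0|)$ therefore extends the lower bound on $|\Delta_0|$ in Lemma 3 up to the line $\operatorname{Re}s=\alpha$. Thus $|g(s)|\le Ce^{\tau\operatorname{Re}s}$ for $\operatorname{Re}s\le0$, and $c\le|g|\le C$ on $i\mathbb R$.

For $h\in L^2(0,\tau)$, the function $g\hat h=(ge^{-\tau s})(e^{\tau s}\hat h)$ belongs to the Hardy space of the left half-plane. On the other hand, $gB_0$ is analytic near $\overline{\mathbb C_+}$, of bounded type, and bounded on $i\mathbb R$ and at $+\infty$. By Lemma 6 it is bounded on $\mathbb C_+$.

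Write $\Pi_{B_0}h=\hat h-B_0\hat f$ with $\hat f\in H^2$. Then $g\hat h$ and $gB_0\hat f$ are orthogonal on $i\mathbb R$, so
$$C\|\Pi_{B_0}h\|\ge\|g\hat h-gB_0\hat f\|\ge\|g\hat h\|\ge c\|h\|.\qquad∎$$

The next lemma prevents a controller from accumulating too many slow eigenvalues outside the band.

**Lemma 10.** *Suppose that a controller of order $q\le\tau\Omega/\pi$ damps the band $\Omega\ge C$ at rate $\sigma$. Then*
$$\sum_{\lambda\in\Lambda,\ \operatorname{Re}\lambda\ge-\sigma}\frac{\Omega^2}{\Omega^2+(\operatorname{Im}\lambda)^2}\le C\Omega.\tag{7}$$

**Proof.** Apply Proposition 8 with $\alpha=\theta\Omega$, where $\theta\in(0,1]$ is fixed below. For large $\Omega$, the lists $\Lambda^+$ and $\Lambda_0^+$ are empty.

By the integral in (4), there is $s=4\Omega+i\omega$ with $|\omega|\le4\Omega$ at which
$$-\log|\beta[\Lambda_c^-](s)|\le\pi q\le\tau\Omega.$$
The zeros of $\beta[\Lambda_0]$ have real part at most $2\theta\Omega$. Hence (4) and item 3 of Lemma 3 give
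$$-\log|\beta[\Lambda_0](s)|\le\sum_{\lambda\in\Lambda_0}\frac{16\theta\Omega^2}{4\Omega^2+(\omega-\operatorname{Im}\lambda)^2}\le C\theta\Omega.$$
Fix $\theta$ so that the right side is at most $\tau\Omega$. Then $|V(s)|\ge e^{-2\tau\Omega}$, and (5) gives
$$|U(s)|\ge e^{-2\tau\Omega}-2e^{-4\tau\Omega}\ge e^{-3\tau\Omega}.$$
Each $\lambda$ in (7) gives a zero of $U$ with real part in $[\theta\Omega,2\Omega]$. By the lower bound in (4), these eigenvalues satisfy
$$\sum_\lambda\frac{8\theta\Omega^2}{36\Omega^2+(4\Omega+|\operatorname{Im}\lambda|)^2}\le3\tau\Omega,$$
which implies (7). ∎

**Proposition 11.** *If $\sigma>\varepsilon$, then $q_*(\Omega,\sigma)\ge\tau\Omega/\pi-C\sqrt\Omega$ for all $\Omega\ge1$.*

**Proof.** Consider a controller of order $q$ that damps the band. We may assume that $\Omega$ is large and $q\le\tau\Omega/\pi$. Take $\alpha=-(\sigma+\varepsilon)/2$. Then $B_0$ divides $U$, and $V=B\,\beta[\Lambda_c^-]$ with $B=\beta[\Lambda^+]$. Every $\lambda\in\Lambda^+$ satisfies $|\operatorname{Im}\lambda|>\Omega$ and $0<\operatorname{Re}\lambda-\alpha\le\sigma$.

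Let $\mathcal E\subset L^2(0,\tau)$ be spanned by the orthonormal functions
$$h_j(t)=\tau^{-1/2}e^{i\nu_jt},\qquad\nu_j=2\pi j/\tau,\qquad|\nu_j|\le\Omega-\sqrt\Omega.$$
Then $\dim\mathcal E\ge\tau(\Omega-\sqrt\Omega)/\pi-1$.

By Lemma 7, $\mathcal M_B$ has codimension at most $q$ in $\mathcal M_V$. So $\Pi_V=\Pi_B$ on a subspace $\mathcal E_0\subset\mathcal E$ of codimension at most $q$. For $h\in\mathcal E_0$, Lemma 9 and (6) give
$$c_0\|h\|\le\|\Pi_{B_0}h\|\le\|\Pi_Uh\|=\|\Pi_Vh\|=\|\Pi_Bh\|.$$
Taking the trace of the compression of $\Pi_B$ to $\mathcal E$, we obtain
$$c_0^2(\dim\mathcal E-q)\le\sum_j\|\Pi_Bh_j\|^2.\tag{8}$$

To bound the right side, let $f$ be a finite combination of the basis functions of $\mathcal M_B$. By the Cauchy–Schwarz inequality,
$$|\hat f(i\nu_j)|^2\le2\sigma\|f\|^2\sum_{\lambda\in\Lambda^+}(\nu_j-\operatorname{Im}\lambda)^{-2}.$$
The translate $f_\tau=f(\cdot+\tau)$ is another such combination, with $\|f_\tau\|\le\|f\|$. Moreover $\sqrt\tau\langle f,h_j\rangle=\hat f(i\nu_j)-\hat f_\tau(i\nu_j)$. By density,
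$$\|\Pi_Bh_j\|^2\le\frac{8\sigma}{\tau}\sum_{\lambda\in\Lambda^+}(\nu_j-\operatorname{Im}\lambda)^{-2}.$$

The sum $\sum_j(\nu_j-\operatorname{Im}\lambda)^{-2}$ is at most $C/\sqrt\Omega$ if $\Omega<|\operatorname{Im}\lambda|\le2\Omega$. It is at most $C\Omega/(\operatorname{Im}\lambda)^2$ if $|\operatorname{Im}\lambda|>2\Omega$. In both cases it is at most $C/\sqrt\Omega$ times the corresponding term of (7). The right side of (8) is thus at most $C\sqrt\Omega$, and the claim follows. ∎

### 3.3. Construction of low-order controllers

By Assumption 1, $P_1$ has signature $(m,m)$. The eigenvalues of $\mathcal LP_1$ can thus be written $-v_1,\dots,-v_m$ and $v_{m+1},\dots,v_n$, with all $v_j>0$. The first $m$ correspond to waves travelling towards the actuators. Their travel times are
$$\tau_j=\int_{\zeta_0}^b\frac{d\zeta}{v_j(\zeta)},\qquad j\le m.$$

**Assumption 12.** The eigenvalues of $\mathcal L(\zeta)P_1$ are simple for every $\zeta$, with eigenvectors $r_j(\zeta)$. For each $j\le m$, the function $G_0r_j$ is not identically zero. The vector $e(\zeta_0)$ is a fixed linear function of $y$.

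Choose the $r_j$ real and continuously differentiable, so that $S=(r_1,\dots,r_n)$ satisfies $S^TP_1S=J=\operatorname{diag}(-I,I)$. Write $e=Sw$ with $w=(w^+,w^-)\in\mathbb C^m\times\mathbb C^m$. The kernels of $W_a$ and $W_b$ are then graphs of orthogonal matrices $O_a$ and $O_b$. After static changes of input and output, which do not affect the order of a controller, we may assume that
$$w^+(a)=O_aw^-(a),\qquad w^-(b)-O_bw^+(b)=u,\qquad y=w(\zeta_0).$$
We parametrize the solutions of (2) by $\xi=w^-(a)$. Then $N(s)$ has full column rank for every $s$. Let $N^+$ denote its first $m$ rows.

Let $Z^+(s)$ and $Z^-(s)$ be the diagonal matrices with entries
$$\exp\Big(-\int_a^b\big(s/v_j+r_j^TG_0r_j\big)\,d\zeta\Big),$$
for $j\le m$ and $j>m$ respectively. Let $Z_0(s)$ be defined like $Z^+(s)$, with the integral taken over $[\zeta_0,b]$. Its entries are positive multiples of $e^{-\tau_js}$. For $\operatorname{Re}s\ge0$ we have $\|Z^-\|\le1$ and, by Assumption 12, $\|Z^+\|\le\vartheta$ for some $\vartheta<1$.

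**Lemma 13.** *Under Assumption 12, as $|\operatorname{Im}s|\to\infty$ in any strip,*
$$M=(Z^-)^{-1}-O_bZ^+O_a+o(1),\qquad Z_0N^+=Z^+O_a+o(1).$$

**Proof.** Equation (2) becomes
$$w'=J\big(s\operatorname{diag}(1/v_j)+S^T(G_0-P_0)S-S^TP_1S'\big)w.$$
The matrices $S^TP_0S$ and $S^TP_1S'$ are skew-symmetric. The diagonal of the coefficient matrix therefore has entries $\mp(s/v_j+r_j^TG_0r_j)$.

Factoring out the solution of this diagonal part leaves $\tilde w'=Y\tilde w$, where $Y$ is bounded and off-diagonal. Since the eigenvalues are simple, each entry of $Y$ is a continuous function times $e^{s\phi(\zeta)}$ with $\phi'\ne0$. By the Riemann–Lebesgue lemma, $\int_a^\zeta Y\to0$ uniformly. Gronwall's inequality bounds $\tilde w$ and $\tilde w'$, and an integration by parts gives $\tilde w(\zeta)=\tilde w(a)+o(1)$. Both formulas follow. ∎

Fix $\eta>0$. A *cutoff* is a smooth even function $\kappa:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $[-1-\eta,1+\eta]$.

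**Lemma 14.** *Let $T_0>0$, and let finitely many pairs $(t_0,\kappa)$ be given, with $0<t_0<T_0$ and $\kappa$ a cutoff. For each pair there are real strictly proper rational functions $k_\Omega$ such that*
$$k_\Omega(s)-\kappa(\operatorname{Im}s/\Omega)\,e^{-t_0s}\to0\qquad(\Omega\to\infty)$$
*uniformly on every strip. All pairs share a denominator of degree at most $(1+\eta)T_0\Omega/\pi+1$, whose roots lie on a line $\operatorname{Re}s=-d(\Omega)$ with $d(\Omega)\to\infty$.*

**Proof.** For $d>0$, put $\nu_l=2\pi l/T_0$, $\mu_l=-d+i\nu_l$ and
$$k(s)=\frac1{T_0}\sum_{l\in\mathbb Z}\kappa(\nu_l/\Omega)\frac{e^{-t_0\mu_l}}{s-\mu_l}.\tag{9}$$
This function is real and has the stated degree.

Let $\psi_\Omega(t)=\Omega\psi(\Omega t)$, where $\psi$ is the inverse Fourier transform of $\kappa$. Let $t_j=t_0+jT_0$ for $j\in\mathbb Z$. By Poisson's summation formula, the impulse response of (9) is $e^{-d(t-t_0)}\sum_j\psi_\Omega(t-t_j)$ for $t>0$. Hence, for $s=x+i\omega$ with $|x|\le d/2$,
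$$k(s)=e^{dt_0}\sum_j\int_{\mathbb R}\psi_\Omega(r)e^{-i\omega(t_j+r)}\varrho(t_j+r)\,dr,\qquad\varrho(t)=\mathbf 1_{t>0}\,e^{-(x+d)t}.$$

The sum $\sum_j|\varrho(t_j+r)-\varrho(t_j)|$ is bounded. Since no $t_j$ is zero, it tends to zero with $r$, uniformly in $x$. For fixed $d$, replacing $\varrho(t_j+r)$ by $\varrho(t_j)$ thus causes an error that tends to zero uniformly as $\Omega\to\infty$. This gives
$$k(s)=\kappa(\omega/\Omega)\frac{e^{-t_0s}}{1-e^{-(s+d)T_0}}+o(1).$$
It remains to let $d$ tend to infinity slowly enough with $\Omega$. ∎

The next proposition reduces the design to a condition at high frequency.

**Proposition 15.** *Let $N(s)$ have full column rank for every $s$. Let $H(\nu,s)$ be bounded for $\nu\in\mathbb R$ and $s$ in any strip. Suppose that:*

1. *for $|\nu|\le1$, $H(\nu,s)$ equals a matrix $K_d(s)$ whose entries are finite real combinations of functions $e^{-ts}$, $t\ge0$;*
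2. *in any strip, $|\det(M+HN)|$ is bounded away from zero for large $|\operatorname{Im}s|$, whenever $|\nu|\le1$ or $\operatorname{Re}s\ge0$;*
3. *there are controllers $K_\Omega$, with eigenvalues in $\operatorname{Re}s\le-d(\Omega)$ and $d(\Omega)\to\infty$, such that $K_\Omega(s)-H(\operatorname{Im}s/\Omega,s)\to0$ uniformly on every strip.*

*Then for every $\sigma>0$ there is a controller $K_f$, independent of $\Omega$, such that $K_\Omega+K_f$ damps the band $\Omega$ at rate $\sigma$ for all large $\Omega$.*

**Proof.** The choice of $K_f$ follows a classical argument (Nett et al., 1983). Let $\mathbb H=\{\operatorname{Re}s\ge-\sigma\}$, $M_1=M+K_dN$ and $G_1=NM_1^{-1}$. For large $\operatorname{Re}s$, Lemma 3 shows that $G_1=G(I+K_dG)^{-1}$ is bounded. Together with condition 2, this shows that $G_1$ is bounded on $\mathbb H$ outside a compact set.

Write $G_1=G_u+G_s$, where $G_u$ is the sum of the principal parts at the finitely many poles in $\mathbb H$. Then $G_s$ is bounded and analytic on $\mathbb H$. Let $\chi_u$ be the characteristic polynomial of a minimal realization of $G_u$. Since $N$ has full column rank, the fraction $NM_1^{-1}$ is coprime. So $\det M_1/\chi_u$ has neither zeros nor poles in $\mathbb H$.

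Choose a strictly proper observer-based controller $K_0$ for $G_u$, with characteristic polynomial $\chi_0$, that places the eigenvalues of their interconnection outside $\mathbb H$. If $G_u=0$, take $K_0=0$. The closed-loop transfer function $Q=(I+K_0G_u)^{-1}K_0$ is analytic on $\mathbb H$ and vanishes at infinity. Hence
$$Q\Big(G_s-\frac{G_s}{1+\delta(s+\sigma)}\Big)\to0\qquad(\delta\downarrow0)$$
uniformly on $\mathbb H$. The function $G_s/(1+\delta(s+\sigma))$ is continuous on $\mathbb H\cup\{\infty\}$ and vanishes at infinity. It is therefore a uniform limit of real polynomials in $1/(s+\sigma+1)$ without constant term. We can thus choose such a polynomial $G_r$ with $\|Q(G_s-G_r)\|<1$ on $\mathbb H$. Let $\chi_r$, a power of $s+\sigma+1$, be its characteristic polynomial.

Define $K_f$ by the interconnection $u=-K_0(y-G_ru)$. It is strictly proper, with characteristic polynomial $\chi_f=\chi_0\chi_r\det(I-K_0G_r)$. Then
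$$
\begin{aligned}
\chi_f\det(M_1+K_fN)={}&\chi_r\cdot\frac{\det M_1}{\chi_u}\cdot\chi_0\chi_u\det(I+K_0G_u)\\
&\cdot\det\big(I+Q(G_s-G_r)\big)
\end{aligned}\tag{10}
$$
has no zero in $\mathbb H$.

Suppose now that, along a sequence $\Omega\to\infty$, the controller $K_\Omega+K_f$ leaves an eigenvalue $s_\Omega$ that violates Definition 4. Then $s_\Omega\in\mathbb H$. For large $\Omega$ it is a zero of
$$\chi_f\det\big(M+(K_\Omega+K_f)N\big).\tag{11}$$
By condition 3 and the maximum principle, the $K_\Omega$ are uniformly bounded on $\mathbb C_+$. Lemma 3 and (3) then show that $\operatorname{Re}s_\Omega$ is bounded above.

The functions (11) converge locally uniformly to (10), so $s_\Omega$ has no finite limit point. Hence $|\operatorname{Im}s_\Omega|\to\infty$ and $K_f(s_\Omega)\to0$. Since $M$ and $N$ are bounded on strips, $\det(M+HN)\to0$ at the points $(\operatorname{Im}s_\Omega/\Omega,s_\Omega)$. Each of these points has $|\nu|\le1$ or $\operatorname{Re}s\ge0$, which contradicts condition 2. ∎

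### 3.4. Main result

**Theorem 16.** *Consider (1) under Assumption 1.*

1. *For every $\sigma>\varepsilon$ there is $C$ such that*
$$q_*(\Omega,\sigma)\ge\frac{\tau\Omega}{\pi}-C\sqrt\Omega\qquad\text{for all }\Omega\ge1.$$
2. *If Assumption 12 also holds, then for every $\sigma>0$*
$$\limsup_{\Omega\to\infty}\frac{q_*(\Omega,\sigma)}{\Omega}\le\frac{\tau_1+\dots+\tau_m}{\pi}.$$
3. *If, in addition to Assumption 12, $n=2$ and $\operatorname{tr}(\mathcal LP_1)=0$, then for every $\sigma>\varepsilon$*
$$\lim_{\Omega\to\infty}\frac{q_*(\Omega,\sigma)}{\Omega}=\frac\tau\pi.$$

**Proof.** Item 1 is Proposition 11.

For item 2, take a cutoff $\kappa$ and set $H(\nu,s)=\kappa(\nu)\,O_bZ_0(s)\,(I\ \ 0)$. By Lemma 13,
$$M+HN=(Z^-)^{-1}\big(I-(1-\kappa)Z^-O_bZ^+O_a\big)+o(1).$$
The second factor equals $I$ when $|\nu|\le1$. It lies within distance $\vartheta<1$ of $I$ when $\operatorname{Re}s\ge0$. Conditions 1 and 2 of Proposition 15 thus hold.

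Condition 3 is met by applying Lemma 14 to the $j$-th entry of $Z_0$, with $T_0=\tau_j+\eta$. The total order is at most $(1+\eta)\sum_j(\tau_j+\eta)\Omega/\pi$ plus a number independent of $\Omega$. Letting $\eta\to0$ proves item 2.

Under the hypotheses of item 3 we have $m=1$ and $v_1=v_2=v$. So $\tau_1=\tau$, and the two bounds coincide. ∎

**Remark 17.** Item 3 covers nonuniform strings, rods and transmission lines, for which $P_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathcal L$ and $G_0\not\equiv0$ are diagonal. Both power variables are measured at $\zeta_0$, and one of them suffices when $\zeta_0=a$. The part of the plant behind the sensor does not affect the leading term. Item 1 also shows that the restriction to a band is unavoidable: no finite-dimensional controller achieves a rate $\sigma>\varepsilon$ on the whole spectrum.

**Remark 18.** Definition 4 concerns eigenvalues only. The lower bound therefore applies to any stronger specification, but the construction gives no bound on transients. The upper bound is asymptotic, and its remainder depends on $\sigma$ and $G_0$.

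## 4. Example: the Timoshenko beam

We consider the cantilever of Toledo et al. (2020), actuated by a force and a torque at the tip. Viscous damping is added, and the sensors are moved to the clamped end, where they measure the reaction force and torque. The model is (1) with

$$P_1=\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&0&0&1\\0&0&1&0\end{pmatrix},\qquad P_0=\begin{pmatrix}0&0&0&-1\\0&0&0&0\\0&0&0&0\\1&0&0&0\end{pmatrix},$$

$\mathcal L=\operatorname{diag}(T,1/\rho,EI,1/I_\rho)$ and $G_0=\operatorname{diag}(0,g_2,0,g_4)$, where $g_2,g_4>0$. The coefficients may depend on $\zeta$. The boundary variables are
$$e_2(a)=e_4(a)=0,\qquad u=(e_1(b),e_3(b)),\qquad y=(e_1(a),e_3(a)).$$
Thus $\zeta_0=a$, and we may take $\varepsilon=\max_\zeta\max(g_2/\rho,\,g_4/I_\rho)$.

### 4.1. Wave variables

The bending and shear speeds are $v_1=\sqrt{EI/I_\rho}$ and $v_2=\sqrt{T/\rho}$. Suppose that $v_1>v_2$ on $[a,b]$, so that $\tau=\tau_1<\tau_2$.

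The matrix $\mathcal LP_1$ has one $2\times2$ block for each wave. Its eigenvectors in block $j$ are $(R_j^{1/2},\mp R_j^{-1/2})/\sqrt2$, where $R_1=\sqrt{EI\,I_\rho}$ and $R_2=\sqrt{T\rho}$. Assumption 12 holds, with $O_a=I$, $O_b=-I$ and
$$Z^+=Z^-=\operatorname{diag}(Z_1,Z_2),\qquad Z_j(s)=\delta_je^{-\tau_js},\qquad0<\delta_j<1.$$
Taking $w^-(a)$ as the output, Lemma 13 gives
$$N=I,\qquad M=\operatorname{diag}(Z_1^{-1}+Z_1,\ Z_2^{-1}+Z_2)+o(1).\tag{12}$$

### 4.2. The controller design

Theorem 16 places the growth rate of $q_*$ between $\tau_1/\pi$ and $(\tau_1+\tau_2)/\pi$. The gap can be closed by using the beam itself as a delay line. The measured shear wave is fed statically into the torque. It comes back to the sensor as a bending wave after the time $\tau_1$, so the controller only has to add the delay $\tau_2-\tau_1$.

**Theorem 19.** *For the damped cantilever above, suppose that $v_1>v_2$ on $[a,b]$ and $\tau_2\le2\tau_1$. Then, for every $\sigma>\varepsilon$,*
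$$\lim_{\Omega\to\infty}\frac{q_*(\Omega,\sigma)}{\Omega}=\frac{\tau_1}{\pi}.$$

**Proof.** The lower bound is item 1 of Theorem 16. For the upper bound, take cutoffs $\kappa_1,\kappa_2$ with $\kappa_1=1$ on the support of $\kappa_2$, and set
$$H(\nu,s)=\begin{pmatrix}-\kappa_1(\nu)Z_1(s)&1\\ \kappa_2(\nu)Z_2(s)/Z_1(s)&0\end{pmatrix}.$$
Since $\kappa_2(1-\kappa_1)=0$, (12) gives
$$\det(M+H)=\prod_{j=1}^2Z_j^{-1}\big(1+(1-\kappa_j)Z_j^2\big)+o(1).$$
The product equals $(Z_1Z_2)^{-1}$ when $|\nu|\le1$. Its modulus is at least $(1-\delta_1^2)(1-\delta_2^2)$ when $\operatorname{Re}s\ge0$. Conditions 1 and 2 of Proposition 15 follow.

The second column of $H$ is constant. The first contains the delays $\tau_1$ and $\tau_2-\tau_1$, both in $(0,\tau_1]$. Lemma 14 with $T_0=\tau_1+\eta$ approximates these two entries with a common denominator. The column is therefore realized by one single-input system of order at most $(1+\eta)(\tau_1+\eta)\Omega/\pi+1$, and condition 3 holds. Proposition 15 adds a fixed number of states, and we conclude by letting $\eta\to0$. ∎

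### 4.3. Numerical values

The parameters of Toledo et al. (2020) are, in SI units, $T=3.4531\times10^5$, $\rho=0.0643$, $EI=37.0116$, $I_\rho=2.1485\times10^{-6}$ and $b-a=0.3$. They give the following values.

| Wave | Speed (m/s) | Travel time (µs) |
|---|---|---|
| Bending | 4151 | 72.3 |
| Shear | 2317 | 129.5 |

Here $\tau_2/\tau_1\approx1.79$, so Theorem 19 applies. Asymptotically, the least order grows by about $0.145$ states per kHz of bandwidth.

By (12) and Rouché's theorem, the band contains asymptotically $2(\tau_1+\tau_2)\Omega/\pi$ open-loop eigenvalues. An observer with one state for each of them therefore has about $5.6$ times the least order when the band is wide.

## 5. Conclusion

The order needed to damp a frequency band without spillover has been studied for 1D PHS with lossless separated boundary conditions and with sensors located away from the actuated end. When the required rate exceeds the open-loop decay rates by a fixed margin, the time–bandwidth product $\tau\Omega/\pi$ is an asymptotic lower bound for all linear time-invariant controllers. It is attained for the damped strings of Theorem 16 and the cantilevers of Theorem 19. For other systems satisfying Assumption 12, linear growth is established, but the exact constant remains open.
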